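\documentclass[letterpaper,12pt]{amsart}
\usepackage{amssymb,amsthm,enumerate,hyperref}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\hI}{\widehat{I}}
\newcommand{\sd}{\mathbin{\triangle}}
\DeclareMathOperator{\maj}{maj}

\begin{document}

\title[Toric criteria for inductively pierced codes]{Quadratic Gr\"obner bases and toric criteria for inductively pierced codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The toric ideal of a neural code records the additive relations among its codewords. Gross, Obatake, and Youngs proved that this ideal is generated by quadratics when the code is well-formed and $1$-inductively pierced. We show that for every $k$, the toric ideal of every $k$-inductively pierced code has a quadratic Gr\"obner basis with squarefree leading terms. For codes of generic arrangements of bounded sets with connected boundaries, which include all well-formed codes, we give necessary and sufficient conditions on the toric ideal for the code to be $k$-inductively pierced. A well-formed code is $1$-inductively pierced exactly when two specific initial ideals of its homogenized toric ideal are squarefree. We also show that the term order conjecture of Gross, Obatake, and Youngs fails on four or more neurons.
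\end{abstract}

\maketitle

\section{Introduction}

A place cell is a neuron that fires while an animal is in a particular part of its environment, the cell's place field \cite{OD}. Recording which of $n$ place cells fire together produces a \emph{neural code} $\C$, a collection of subsets of $[n]=\{1,\dots,n\}$. To visualize the environment, one would like to pass from $\C$ back to an Euler diagram of place fields. Stapleton, Zhang, Howse, and Rodgers \cite{SZHR} approached such drawing problems by inserting curves one at a time. Informally, a code is \emph{$k$-inductively pierced} if each new field can be taken to be a small ball centered on at most $k$ of the earlier boundaries.

Gross, Obatake, and Youngs \cite{GOY} asked how this property is reflected in two ideals: the neural ideal $J_\C$ of \cite{CIVY}, and the toric ideal $I_\C$, which is the kernel of
\[
\K[p_c \mid \emptyset\ne c\in\C]\longrightarrow \K[x_1,\dots,x_n],\qquad p_c\longmapsto \prod_{i\in c}x_i .
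\]
Here $\K$ is any field. Their main theorem \cite[Theorem 5.1]{GOY} concerns well-formed codes. It characterizes the cases $k=0,1$ by the canonical form of $J_\C$, shows that $k=0$ is equivalent to $I_\C=\langle0\rangle$, and shows that $I_\C$ is generated by quadratics when $k=1$. They posed the problem of classifying $k$-inductively pierced codes by means of each ideal. They also conjectured that, for each $n$, a single term order recognizes $1$-inductively pierced codes by the degrees in their reduced Gr\"obner bases \cite[Conjecture 4.9]{GOY}.

For the neural ideal the classification is complete. Curry, Jeffs, Youngs, and Zhao \cite{CJYZ} treated all $k$, and Geller, R.G., Seceleanu, and Youngs \cite{GRSY} recently added a homological characterization. Less is known about the toric ideal. Hoch, Muthiah, and Obatake \cite{HMO} give criteria for $k=1,2$ in terms of certain labeled cubics. Davis \cite{Davis} and Beer \emph{et al.} \cite{Beer} compute universal Gr\"obner bases for special families. Lienkaemper \cite{Lien} conjectured, after withdrawing an earlier proof, that all inductively pierced codes have quadratic Gr\"obner bases, with respect to a term order coming from a shelling. When no field is contained in another, an inductively pierced code is the set of cliques of a chordal graph. In that case a quadratic Gr\"obner basis is supplied by the theorem of Ohsugi, Shibata, and Tsuchiya on perfectly orderable graphs \cite[Theorem 3.1]{OST}.

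In this paper we extend the toric half of \cite[Theorem 5.1]{GOY} to all $k$, in both directions. Theorem \ref{thm:gb} gives an explicit quadratic Gr\"obner basis, with squarefree leading terms, for every inductively pierced code. Theorem \ref{thm:class} characterizes $k$-inductively pierced codes by their toric ideals among the codes of generic arrangements (Definition \ref{def:generic}), and in particular among well-formed codes.

The term order in Theorem \ref{thm:gb} depends on the order in which the neurons are inserted. Some dependence on the code is unavoidable: Theorem \ref{thm:false} disproves \cite[Conjecture 4.9]{GOY} for every $n\ge4$. As a replacement, Theorem \ref{thm:one} recognizes $1$-inductively pierced codes among well-formed codes with two term orders that depend only on $n$. Finally, the lexicographic order attached to Lienkaemper's shelling gives a quadratic Gr\"obner basis for an inductively pierced code exactly when the code is $4$-inductively pierced (Theorem \ref{thm:lex}).

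Section \ref{sec:def} fixes notation and recalls the results we need. Section \ref{sec:gb} treats Gr\"obner bases and the two conjectures, and Section \ref{sec:class} contains the classification. Section \ref{sec:concl} collects the results and works through an example.

\section{Definitions and Notation}\label{sec:def}

\subsection{Arrangements and piercings}

A \emph{word} is a subset of $[n]$. We identify it with its $0/1$ vector and abbreviate $\{1,2\}$ to $12$. A \emph{code} is a set of words that contains $\emptyset$ and in which every neuron occurs. Given sets $U_1,\dots,U_n\subset\R^d$, put $c(z)=\{i\mid z\in U_i\}$. The code of the arrangement is $\{c(z)\mid z\in\R^d\}$.

As in \cite{GOY}, a code is \emph{well-formed} if it is the code of the interiors of $n$ simple closed plane curves that meet in finitely many points, with exactly two curves crossing transversally at each, and distinct regions of the diagram have distinct codewords. Our classification holds for a larger class.

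\begin{defn}\label{def:generic}
Let $U_1,\dots,U_n\subset\R^d$ be nonempty bounded open sets with connected boundaries, and put $T(z)=\{i\mid z\in\partial U_i\}$. The arrangement is \emph{generic} if, for every $z$ and every $A\subseteq T(z)$, there are points arbitrarily close to $z$ that lie in $U_i$ for all $i\in A$ and outside the closure of $U_i$ for all $i\in T(z)\setminus A$. A code is \emph{generic} if it is the code of a generic arrangement.
\end{defn}

Well-formed codes are generic. So are the codes of smooth bounded open convex sets in $\R^d$, $d\ge2$, whose boundaries meet transversally.

The $i$th \emph{block} of a code $\C$ is $B_i=\{c\in\C\mid \max c=i\}$. Unwinding the recursive definition in \cite{GOY,CJYZ} gives the following.

\begin{defn}\label{def:pierced}
The order $1,\dots,n$ is a \emph{piercing order} for $\C$ if for each $i$ there are disjoint sets $\sigma_i,\Lambda_i\subseteq[i-1]$ such that
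\[
B_i=\{\sigma_i\cup A\cup i\mid A\subseteq\Lambda_i\}\qquad\text{and}\qquad c\setminus i\in\C\ \text{ for all }c\in B_i .
\]
The code is \emph{$k$-inductively pierced} if this holds after relabeling the neurons, with $|\Lambda_i|\le k$ for all $i$. It is \emph{inductively pierced} if it is $k$-inductively pierced for some $k$.
\end{defn}

\subsection{The general relationship graph}

Let $\F$ be a nonempty set of words. A \emph{pattern} is an assignment of values $0,1$ to some coordinates, and it \emph{occurs} in $\F$ if some word of $\F$ extends it. Call $\F$ \emph{pairwise determined} if a pattern occurs whenever all its restrictions to at most two coordinates occur. The graph $G(\F)$ has as vertices the coordinates that are nonconstant on $\F$. Two of them are adjacent when all four patterns on them occur.

A pseudo-monomial lies in $J_\C$ exactly when the corresponding pattern does not occur in $\C$. Thus a code is pairwise determined exactly when its canonical form has only elements of degree two, and $G(\C)$ is the general relationship graph of \cite{GOY}.

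\begin{thm}[{\cite[Theorem 5]{CJYZ}}]\label{thm:cjyz}
Let $\C$ be a code in which no two neurons lie in exactly the same codewords. Then $\C$ is $k$-inductively pierced if and only if $\C$ is pairwise determined and $G(\C)$ is chordal with no clique of size $k+2$.
\end{thm}

The \emph{flip} of $\F$ by a word $v$ is $\F\sd v=\{c\sd v\mid c\in\F\}$, where $\sd$ denotes symmetric difference.

\begin{lemma}\label{lem:flip}
If $\C$ is inductively pierced and $v\in\C$, then $\C\sd v$ is inductively pierced.
\end{lemma}

\begin{proof}
The codewords $\sigma_i$ and $\sigma_i\cup i$ differ only at $i$, as do their flips. So in both $\C$ and $\C\sd v$ every neuron occurs and no two neurons agree. Also $\emptyset\in\C\sd v$. Flips preserve the graph and pairwise determination, so Theorem \ref{thm:cjyz} applies.
\end{proof}

\subsection{Toric ideals, faces, and transfers}

For a set of words $\F$, let $\hI_\F$ be the kernel of
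\[
\K[p_c\mid c\in\F]\longrightarrow\K[t,x_1,\dots,x_n],\qquad p_c\longmapsto t\prod_{i\in c}x_i .
\]
For a code, $\hI_\C$ is the homogenization of $I_\C$ with respect to $p_\emptyset$, so each ideal determines the other. When working with $I_\C$ we set $p_\emptyset=1$. As in \cite{GOY}, a quadratic is a polynomial of degree two, not necessarily homogeneous.

For either ideal, a \emph{fiber} is the set of monomials with a given image. Given a term order, the smallest monomial of each fiber is \emph{standard}, and the remaining monomials span the initial ideal. Hence a set of binomials in the ideal is a Gr\"obner basis if and only if each fiber has at most one monomial divisible by none of their leading terms. See \cite{Sturm} for background.

The ideal $\hI_\F$ and the affine relations among the words of $\F$ determine each other. So two sets of words are affinely isomorphic exactly when their ideals agree after renaming variables. Flips are examples of affine isomorphisms. A \emph{face} of $\C$ is the set of codewords maximizing some linear function. If one monomial in a fiber of $\hI_\C$ uses only words from a given face, then all monomials in that fiber do. A \emph{subcube} is the set of all words extending a pattern, and a \emph{coordinate face} of $\F$ is a nonempty intersection of $\F$ with a subcube.

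\begin{defn}
A \emph{transfer} of $\C$ is a binomial
\begin{equation}\label{eq:transfer}
p_a\,p_{b\cup j}-p_{a\cup j}\,p_b ,
\end{equation}
where $a\ne b$, $j\notin a\cup b$, and all four words belong to $\C$.
\end{defn}

Transfers lie in $\hI_\C$, and both of their terms are squarefree.

\section{Gr\"obner Bases of $k$-inductively Pierced Neural Codes}\label{sec:gb}

Give each word the nonnegative weight
\[
\omega(c)=\nu(c)\bigl(2^n-\nu(c)\bigr),\qquad\text{where }\ \nu(c)=\sum_{i\in c}2^{i-1}.
\]

\begin{thm}\label{thm:gb}
Let $\C$ be an inductively pierced code with piercing order $1,\dots,n$. For any term order refining $\omega$, the transfers of $\C$ form a Gr\"obner basis of $I_\C$, and likewise of $\hI_\C$. Their leading terms are squarefree of degree two and do not involve $p_\emptyset$.
\end{thm}

We first reduce the problem to a single block. Call the transfer \eqref{eq:transfer} \emph{outer} if $a\neq\emptyset$ and $\max a>\max(b\cup j)$.

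\begin{lemma}\label{lem:block}
Let $\C$ have piercing order $1,\dots,n$, and let $I$ be $I_\C$ or $\hI_\C$. Fix a term order for which every outer transfer has leading term $p_ap_{b\cup j}$. Then the outer transfers, together with binomial Gr\"obner bases of $\hI_{B_1},\dots,\hI_{B_n}$, form a Gr\"obner basis of $I$.
\end{lemma}

\begin{proof}
Let $M$ be a monomial divisible by none of the leading terms. We recover $M$ from its image. Let $m_i$ be the number of factors of $M$ from $B_i$, and let $m_{ij}$ be the number of these whose word contains $j$. Then $m_{jj}=m_j$, and $\sum_{i\ge j}m_{ij}$ is the exponent of $x_j$ in the image.

We determine these numbers for $j=n,n-1,\dots,1$ in turn. Suppose $m_i$ is known for all $i>j$. For such $i$, we have $m_{ij}=m_i$ if $j\in\sigma_i$, and $m_{ij}=0$ if $j\notin\sigma_i\cup\Lambda_i$. Let $i_1>\dots>i_s$ be the indices $i$ with $j\in\Lambda_i$, and put $i_{s+1}=j$. The sum $r=m_{i_1j}+\dots+m_{i_{s+1}j}$ is therefore known.

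Suppose that $m_{i_lj}<m_{i_l}$ and $m_{i_hj}>0$ for some $l<h\le s+1$. Then $M$ has factors $p_a$ and $p_{b\cup j}$ with $a\in B_{i_l}$, $b\cup j\in B_{i_h}$, and $j\notin a\cup b$. We have $a\cup j\in\C$ because $j\in\Lambda_{i_l}$. We have $b\in\C$ because either $j\in\Lambda_{i_h}$ or $j=i_h$. So the leading term of an outer transfer divides $M$, a contradiction. It follows that
\[
m_{i_lj}=\min\Bigl(m_{i_l},\ r-\sum_{h<l}m_{i_hj}\Bigr)\qquad(1\le l\le s),
\]
and $m_j$ is what remains of $r$.

The numbers $m_{ij}$ determine the fiber of $\hI_{B_i}$ containing the part of $M$ from $B_i$. That part is the standard monomial of this fiber. When $I=\hI_\C$, the exponent of $p_\emptyset$ is then determined by the degree of $M$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gb}]
Expanding the squares gives
\[
\omega(a)+\omega(b\cup j)-\omega(a\cup j)-\omega(b)=2^j\bigl(\nu(a)-\nu(b)\bigr).
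\]
Up to sign, every transfer can be written with $\nu(a)>\nu(b)$. Its leading term is then $p_ap_{b\cup j}$, and $a$ and $b\cup j$ are distinct nonempty words. Outer transfers satisfy $\nu(a)>\nu(b)$, so Lemma \ref{lem:block} applies.

It remains to show that the transfers within $B_i$ form a Gr\"obner basis of $\hI_{B_i}$. This is essentially Hibi's straightening law \cite{Hibi}. Let $u,v\in B_i$ be incomparable under inclusion, with $\nu(u)>\nu(v)$, and choose $j\in v\setminus u$. Then $j\in\Lambda_i$, and $p_up_v$ is the leading term of the transfer with $a=u$ and $b=v\setminus j$. So the words of a monomial divisible by no leading term form a chain. A chain with repetitions is determined by its length and by the number of times each neuron occurs.
\end{proof}

The sizes of the piercings can be read from the quadratic part of the ideal.

\begin{lemma}\label{lem:count}
Let $\C$ have piercing order $1,\dots,n$, and let $k=\max_i|\Lambda_i|$. The largest fiber of $\hI_\C$ in degree two has exactly $2^k$ monomials. In particular, $k$ does not depend on the piercing order.
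\end{lemma}

\begin{proof}
Take a fiber of degree two other than $\{p_\emptyset^2\}$, and let $i$ be the largest neuron in its image. Each monomial of the fiber has a factor from $B_i$, which determines the other factor. So the fiber has at most $2^{|\Lambda_i|}$ monomials. Conversely, for any $i$ the monomials $p_{\sigma_i\cup A\cup i}\,p_{\sigma_i\cup(\Lambda_i\setminus A)}$ with $A\subseteq\Lambda_i$ are distinct and lie in one fiber.
\end{proof}

Conjecture 4.9 of \cite{GOY} asserts that for each $n$ there is a term order for which a code on $n$ neurons is $1$-inductively pierced exactly when the reduced Gr\"obner basis of $I_\C$ has degree at most two. It is verified for well-formed codes with $n=3$ in \cite[Proposition 4.8]{GOY}. That is the last case in which it holds.

\begin{thm}\label{thm:false}
Let $n\ge4$. For every term order $\prec$ on $\K[p_c\mid\emptyset\ne c\subseteq[n]]$, there is a well-formed $1$-inductively pierced code $\C$ on $n$ neurons such that the reduced Gr\"obner basis of $I_\C$ contains a cubic.
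\end{thm}

\begin{proof}
Adding isolated circles $5,\dots,n$ creates no relations, so we may take $n=4$. In this proof the letters $a,b,c,d$ denote the four neurons in some order.

(\emph{Case 1: $p_{ab}\succ p_ap_b$ for some $a,b$.}) Let $\C=\{\emptyset,a,b,ab,abc,abd,abcd\}$. It is drawn by placing two crossing circles $c,d$ inside the lens of two crossing circles $a,b$, so it is well-formed and $1$-inductively pierced. By Theorem \ref{thm:gb}, $I_\C$ is generated by $p_{ab}-p_ap_b$ and $p_{abc}p_{abd}-p_{ab}p_{abcd}$, and hence by
\[
p_{ab}-p_ap_b\qquad\text{and}\qquad p_{abc}p_{abd}-p_ap_bp_{abcd}.
\]
The leading terms of these two binomials are coprime, and neither divides a term of the other binomial. So up to sign they form the reduced Gr\"obner basis.

(\emph{Case 2: $p_{ij}\prec p_ip_j$ for all $i\ne j$.}) Extend $\prec$ to Laurent monomials, and choose the pair $b,c$ that maximizes $p_bp_c/p_{bc}$. Comparing with the pairs $a,b$ and $c,d$ gives
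\[
p_ap_{bc}\prec p_{ab}p_c\prec p_ap_bp_c,\qquad p_{bc}p_d\prec p_bp_{cd}\prec p_bp_cp_d .
\]
Let $\C=\{\emptyset,a,b,c,d,ab,bc,cd\}$, the code of a chain of four circles. It is well-formed and $1$-inductively pierced. Each displayed triple is a complete fiber of $I_\C$. The monomials $p_ap_d$, $p_{ab}$, and $p_{cd}$ are standard as well. So every proper divisor of $M=p_ap_{bc}p_d$ or of $M'=p_{ab}p_{cd}$ is standard. The monomials $M$ and $M'$ lie in one fiber, whose other three members are divisible by $p_ap_b$ or $p_cp_d$ and are not standard. Thus one of $M,M'$ is standard and the other is a minimal generator of the initial ideal. Up to sign, $M-M'$ is in the reduced Gr\"obner basis.
\end{proof}

We turn to the shelling order of \cite[Section 3.2]{Lien}. Put $p_c\succ p_d$ if $\max c>\max d$, or if $\max c=\max d$ and $|c|<|d|$. In \cite{Lien} the remaining ties are broken lexicographically. We allow any tie-break that is \emph{monotone}: within a block, replacing a neuron by a smaller one either always increases the variable or always decreases it. Let $\prec_{\rm lex}$ be the lexicographic term order for this ordering of the variables. This is how we read the term order in Lienkaemper's conjecture. With this reading, the conjecture is true for $k\le4$ and false for $k\ge5$.

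\begin{thm}\label{thm:lex}
Let $\C$ have piercing order $1,\dots,n$. Then $I_\C$ has a quadratic Gr\"obner basis with respect to $\prec_{\rm lex}$ if and only if $\C$ is $4$-inductively pierced.
\end{thm}

\begin{proof}
The largest variable in an outer transfer is $p_a$, so Lemma \ref{lem:block} applies. The leading term of an outer transfer involves two different blocks. Hence a monomial from a single block $B_i$ is standard for $I_\C$ exactly when it is standard for $\hI_{B_i}$. In view of Lemma \ref{lem:count}, it suffices to show that $\hI_{B_i}$ has a quadratic Gr\"obner basis exactly when $l=|\Lambda_i|\le4$. Identify $B_i$ with the set of subsets of $[l]$. Reversing $[l]$ if necessary, assume that replacing a neuron by a smaller one increases the variable.

Suppose $l\ge5$. The monomials
\[
p_{24}\,p_{45}\,p_{123}\qquad\text{and}\qquad p_{25}\,p_{34}\,p_{124}
\]
lie in one fiber. We claim that their six quadratic divisors are standard. A competitor involving a word of size at most one is larger. The remaining competitors are listed below, and each has a variable larger than both variables of the divisor.
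\[
\begin{array}{c|c@{\qquad\quad}c|c}
p_{24}p_{45}&\text{none}&p_{25}p_{34}&p_{23}p_{45},\ p_{24}p_{35}\\
p_{24}p_{123}&p_{12}p_{234},\ p_{23}p_{124}&p_{25}p_{124}&p_{12}p_{245},\ p_{24}p_{125}\\
p_{45}p_{123}&p_Ap_{[5]\setminus A}\ (|A|=2,\ A\ne45)&p_{34}p_{124}&p_{14}p_{234},\ p_{24}p_{134}
\end{array}
\]
So the larger of the two cubic monomials is a minimal generator of the initial ideal.

Suppose $l\le4$, and let $M\ne1$ be a monomial all of whose quadratic divisors are standard. We show that its fiber determines $M$. If $|A|+2\le|A'|$ and $j\in A'\setminus A$, then $p_Ap_{A'}\succ p_{A\cup j}p_{A'\setminus j}$. Thus all words of $M$ have size $r$ or $r+1$, where $r$ is the integer part of their average size. The fiber determines $r$. If $r=0$ or $r\ge l-1$, the words of these sizes are affinely independent and we are done.

Otherwise $r=1$, or $r=2$ and $l=4$. In the second case replace each word by its complement. Now regard $\{i,j\}$ as an edge on the vertex set $\{0,\dots,l\}$, and regard $\{i\}$ as the edge $\{0,i\}$. Then $M$ becomes a multigraph whose degree sequence is determined by the fiber. For vertices $a<b<c<d$, the three perfect matchings lie in one fiber, and the nested matching $\{ad,bc\}$ is the smallest. Indeed, the variables of $ad$ and $bc$ are both smaller than those of $ab$ and $ac$ when $r=1$, and than those of $cd$ and $bd$ when $r=2$. Hence any two disjoint edges of $M$ are nested.

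Such a multigraph is determined by its degrees. This is clear if some degree equals the number of edges, since the multigraph is then a star. Otherwise let $a$ and $b$ be the smallest and largest vertices of positive degree. We claim that $ab$ is an edge. If it is not, then an edge at $a$ and an edge at $b$ cannot be nested, so they meet. All edges at $a$ or $b$ therefore end at a single vertex $z$. An edge avoiding $z$ would lie both between $a$ and $z$ and between $z$ and $b$. So the multigraph is a star at $z$, a contradiction. Delete one copy of $ab$ and use induction.
\end{proof}

\section{The Toric Ideal and the Theory of Piercings}\label{sec:class}

For $m\ge3$, define the \emph{wheel}
\[
\W_m=\{\emptyset\}\cup\bigl\{\{i\},\{i,i+1\}\bigm| i\in\mathbb Z/m\mathbb Z\bigr\}.
\]
This is the code of a ring of $m$ discs around a hole. The ideal $\hI_{\W_4}$ is generated by the $2\times2$ minors of a $3\times3$ matrix, but $\W_4$ is not inductively pierced. So a squarefree quadratic Gr\"obner basis alone does not characterize inductively pierced codes among generic codes. We show that wheels are the only obstructions.

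\begin{thm}\label{thm:class}
Let $\C$ be a generic code, for instance a well-formed code. The following are equivalent.
\begin{enumerate}[\rm(a)]
\item $\C$ is inductively pierced.
\item $\hI_\C$ is generated by transfers, and $\hI_\C+\langle p_c\rangle$ is radical for every $c\in\C$.
\item No face of $\C$ is affinely isomorphic to a wheel.
\end{enumerate}
When these hold, $\C$ is $k$-inductively pierced if and only if every fiber of $\hI_\C$ in degree two has at most $2^k$ monomials.
\end{thm}

Condition (c) and the sizes of the fibers depend only on the affine relations among the codewords. So for generic codes, being $k$-inductively pierced is a property of $I_\C$ alone, even if we forget which codeword labels which variable. Some hypothesis on $\C$ is needed, since $\{\emptyset,12,13\}$ has zero toric ideal and is not inductively pierced.

The proof uses three lemmas. A \emph{coordinate wheel} is a coordinate face that becomes some $\W_m$ after deleting its constant coordinates, relabeling, and flipping. For $m=3$, this is a set of exactly seven words in a $3$-dimensional subcube. A set of words is \emph{connected} if any two of its words are joined, within the set, by changing one coordinate at a time. It is \emph{median} if it is connected and closed under the coordinatewise majority operation $\maj(a,b,c)$.

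The first lemma uses the following standard facts. A connected cube complex whose vertex links are flag simplicial complexes has a CAT(0) universal cover \cite{Gromov}. In a CAT(0) cube complex, each hyperplane has exactly two complementary components, and a shortest edge path crosses exactly the hyperplanes separating its endpoints, once each \cite{Sageev}. Any three vertices have a median vertex, which lies on the majority side of every hyperplane \cite{Chepoi}.

\begin{lemma}\label{lem:median}
Let $\C$ be a generic code such that no $3$-dimensional subcube contains exactly seven codewords. Then $\C$ is median.
\end{lemma}

\begin{proof}
Let $X$ be the union of those faces of $[0,1]^n$ whose vertices all lie in $\C$. Its links are flag. Indeed, let $v\in\C$ and $S\subseteq[n]$, and suppose $v\sd A\in\C$ for all $A\subseteq S$ with $|A|\le2$. Then the same holds for every $A\subseteq S$, by induction on $|A|$: varying three elements of $A$ gives a $3$-dimensional subcube whose other seven words are in $\C$.

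Take a generic arrangement for $\C$ inside the interior of a large closed ball $D$. Let $\delta_i$ be the signed distance to $\partial U_i$, positive on $U_i$. For $\epsilon>0$, define a continuous map $f\colon D\to[0,1]^n$ by
\[
f_i(z)=\max\bigl(0,\min(1,\tfrac12+\delta_i(z)/\epsilon)\bigr).
\]
By genericity, each word $c(z)\cup A$ with $A\subseteq T(z)$ is a codeword, attained at a point on no boundary. Each $z$ has a neighborhood on which the functions $\delta_i$ with $i\notin T(z)$ keep their signs and are bounded away from zero. For small $\epsilon$, the map $f$ sends this neighborhood into the cube spanned by the words $c(z)\cup A$. By compactness we can choose $\epsilon$ so that $f(D)\subseteq X$ and $f(D)$ contains every codeword. In particular $X$, and hence $\C$, is connected.

Let $\pi\colon\widetilde X\to X$ be the universal cover, a CAT(0) cube complex. Its hyperplanes are the components of the sets $\pi^{-1}\{x_i=\frac12\}$. Since $D$ is simply connected, $f$ lifts to $\tilde f\colon D\to\widetilde X$. The set where $f_i=\frac12$ is $\partial U_i$, which is connected, so $\tilde f$ maps it into a single hyperplane $H_i$. Thus the connected set $\tilde f(D)$ meets no hyperplane other than $H_1,\dots,H_n$.

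Fix a vertex $o\in\tilde f(D)$ above $\emptyset$. For a vertex $y$ of $\widetilde X$, let $S(y)$ be the set of hyperplanes separating $y$ from $o$. If $S(y)\subseteq\{H_1,\dots,H_n\}$, then projecting a shortest path from $o$ to $y$ gives
\[
\pi(y)=\{i\mid H_i\in S(y)\}.
\]
This applies to every vertex in $\tilde f(D)$. Given $a,b,c\in\C$, choose vertices of $\tilde f(D)$ above them, and let $y$ be their median. Then $S(y)$ consists of the hyperplanes separating $o$ from at least two of the three vertices. So the formula applies to $y$, and $\maj(a,b,c)=\pi(y)\in\C$.
\end{proof}

The next lemma belongs to the theory of median graphs, where $G(\F)$ is called the crossing graph and wheels are called cogwheels or bipartite wheels; see \cite{KM,BK} for results of this kind. We claim no novelty for it, but include a proof of the form we need.

\begin{lemma}\label{lem:wheel}
Let $\F$ be median.
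\begin{enumerate}[\rm(i)]
\item $\F$ is pairwise determined.
\item If $G(\F)$ contains a triangle, then $\F$ contains a $3$-dimensional subcube.
\item If $G(\F)$ is not chordal, then $\F$ has a coordinate wheel.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is the argument of Baker and Pixley \cite{BP}. Suppose that a pattern on at least three coordinates occurs whenever one coordinate is omitted. The majority of three words witnessing three different omissions extends the whole pattern. Now use induction on the size of the pattern.

Coordinate faces of $\F$ are median. They are closed under $\maj$, and the map $c\mapsto\maj(a,b,c)$ turns a path from $a$ to $b$ into a walk inside the smallest subcube containing $a$ and $b$. So in (ii) or (iii) we may replace $\F$ by a minimal coordinate face satisfying the hypothesis, and delete its constant coordinates. By a \emph{bad cycle} we mean a triangle in case (ii), and an induced cycle of length at least four in case (iii).

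Let $i\ne j$ be nonadjacent. Since $\F$ is connected, two of its words differ only at $i$. Hence there is exactly one value $s=s_j(i)$ such that $x_i$ is nonconstant on the face $x_j=s$. If $i$ and $i'$ are adjacent to each other but not to $j$, then $s_j(i)=s_j(i')$. Otherwise one of $x_i,x_{i'}$ is constant where $x_j=0$ and the other is constant where $x_j=1$, so the pattern opposite to both constants does not occur.

\emph{Claim: if $Z$ is a bad cycle and $j\notin Z$, then $j$ has non-neighbors $i,i'\in Z$ with $s_j(i)=0$ and $s_j(i')=1$.} If not, there is a value $s$ such that every $x_i$ with $i\in Z$ is nonconstant on the face $x_j=s$. By (i), every pattern on two coordinates of $Z$ that occurs in $\F$ also occurs together with $x_j=s$. So $Z$ is a bad cycle for this smaller face, contradicting minimality.

In case (ii), the vertices $i,i'$ of the Claim would be adjacent, which is impossible. So there are only three coordinates, and $\F$ is the full cube by (i).

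In case (iii), let $Z$ be a shortest bad cycle, of length $m$, and suppose there is a coordinate $j\notin Z$. The vertices $i,i'$ of the Claim lie in different maximal arcs $A,A'$ of non-neighbors of $j$ on $Z$. The two vertices flanking $A$ are distinct, nonadjacent neighbors of $j$. Together with $A$ and $j$ they form a bad cycle. Hence
\[
|A|+|A'|+2\le m\le|A|+3 .
\]
So $|A'|=1$, by symmetry $|A|=1$, and $Z$ is a $4$-cycle $(i,a,i',b)$. Then $Z'=(i,a,j,b)$ is also a bad cycle, and the non-neighbors of $i'$ on it are $i$ and $j$. On the face $x_j=0$, the coordinate $x_{i'}$ has a constant value $e$ while $x_i$ is nonconstant. So $s_{i'}(i)=e$. The value $x_{i'}=e$ also occurs with $x_j=1$, so $s_{i'}(j)=e$. This contradicts the Claim for $Z'$ and $i'$.

Thus $G(\F)=Z$. The non-neighbors of each $j$ form a path, so $s_j(i)$ depends only on $j$. After a flip, all these values are $0$. Then the only pattern missing on a nonadjacent pair is $(1,1)$, and no pattern is missing on an adjacent pair. By (i), $\F=\W_m$ up to relabeling.
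\end{proof}

\begin{lemma}\label{lem:obstruct}
Let $\C$ be a code with a face $\F$ affinely isomorphic to $\W_m$.
\begin{enumerate}[\rm(i)]
\item If $m$ is odd, then $\hI_\C+\langle p_c\rangle$ is not radical for some $c\in\F$.
\item If $m$ is even and $\F$ is a coordinate wheel, then $\hI_\C$ is not generated by transfers.
\item If $m$ is even, then $\C$ is not inductively pierced.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $q_A$ for the variable of the word of $\F$ corresponding to $A\in\W_m$.

(i) Let $M=q_1q_{23}q_{45}\cdots q_{m-1,m}$, of degree $(m+1)/2$. Then $M^2$ lies in the fiber of $q_\emptyset\prod_{i=1}^m q_{i,i+1}$, so $M^2\in\hI_\C+\langle q_\emptyset\rangle$. The fiber of $M$ uses only words of $\F$. None of its monomials is divisible by $q_\emptyset$, since $(m-1)/2$ words of $\W_m$ cannot cover $m$ neurons. So $M\notin\hI_\C+\langle q_\emptyset\rangle$.

(ii) The monomial $M=q_{12}q_{34}\cdots q_{m-1,m}$ is a term of the element $M-q_{23}q_{45}\cdots q_{m,1}$ of $\hI_\C$. If transfers generate this ideal, then a term of some transfer divides $M$. Up to sign, every transfer has the form $p_up_v-p_{u\sd j}p_{v\sd j}$ with $j\in u\sd v$, and this form is unchanged by flips. Since $\F$ is a face, we obtain disjoint two-element words $u,v\in\W_m$ and $j\in u\cup v$ with $u\sd j,\,v\sd j\in\W_m$. One of these words has three elements, a contradiction.

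(iii) Suppose $1,\dots,n$ is a piercing order, and let $i$ be the largest neuron occurring in $\F$. Then $L=\{c\in\F\mid i\in c\}$ is a face of $B_i$, so it is a subcube. Thus the cardinality of every face of $L$ is a power of two.

On the other hand, $L$ corresponds to a level set of a $0/1$-valued affine function $g$ on $\W_m$. Replacing $g$ by $1-g$ if necessary, we have $g=\sum_{j\in A}x_j$, where $A$ contains no two cyclically consecutive elements. If $A=\emptyset$, then $|L|=2m+1$. If $A\ne\emptyset$ and $L$ corresponds to $g=1$, then $|L|=3|A|$. If $j\in A$ and $L$ corresponds to $g=0$, then $L$ has a face corresponding to the three words $\emptyset,\{j-1\},\{j+1\}$. Each case is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:class}]
Assume (a). Transfers generate $\hI_\C$ by Theorem \ref{thm:gb}. To see that $\hI_\C+\langle p_c\rangle$ is radical, we may assume $c=\emptyset$ by Lemma \ref{lem:flip}. The leading terms in Theorem \ref{thm:gb} are coprime to $p_\emptyset$, so adjoining $p_\emptyset$ gives a Gr\"obner basis of $\hI_\C+\langle p_\emptyset\rangle$. Its leading terms are squarefree, so the ideal is radical. This proves (b), and (c) follows from parts (i) and (iii) of Lemma \ref{lem:obstruct}.

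Assume (b) or (c). Then $\C$ has no coordinate wheel: this is immediate from (c), and follows from (b) by parts (i) and (ii) of Lemma \ref{lem:obstruct}. By Lemma \ref{lem:median}, $\C$ is median. By Lemma \ref{lem:wheel}, it is pairwise determined and $G(\C)$ is chordal. Since $\C$ is connected, no two neurons lie in exactly the same codewords. Theorem \ref{thm:cjyz} gives (a).

The last assertion is Lemma \ref{lem:count}.
\end{proof}

For well-formed codes and $k=1$ there is a simpler test. For $\varepsilon\in\{0,1\}$, give $p_c$ weight $0$ if $|c|\equiv\varepsilon\pmod2$ and weight $1$ otherwise. Fix any term order $\prec_\varepsilon$ on $\K[p_c\mid c\subseteq[n]]$ refining this weight. These weights are suggested by the vector used for $n=3$ in \cite[Proposition 4.8]{GOY}. The implication from (a) to (c) below extends a unimodularity result of Davis \cite{Davis} for one family of codes.

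\begin{thm}\label{thm:one}
For a well-formed code $\C$, the following are equivalent.
\begin{enumerate}[\rm(a)]
\item $\C$ is $1$-inductively pierced.
\item $\hI_\C$ is the toric ideal of a bipartite graph.
\item Every initial ideal of $\hI_\C$ is squarefree.
\item The initial ideals of $\hI_\C$ with respect to $\prec_0$ and $\prec_1$ are squarefree.
\end{enumerate}
\end{thm}

\begin{proof}
(a)$\Rightarrow$(b). Along a piercing order, we build a simple bipartite graph with one edge $e(c)$ for each codeword. We maintain two properties: codewords differing in one coordinate have edges sharing a vertex, and the affine relations among codewords are exactly the linear relations among the incidence vectors of their edges. Start with a single edge for $\{\emptyset\}$.

If $B_i=\{a\cup i\}$, let $e(a\cup i)$ be a new pendant edge at an endpoint of $e(a)$. Neither the new word nor the new edge occurs in a relation.

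If $B_i=\{a\cup i,b\cup i\}$, then $a$ and $b$ differ in one coordinate, so $e(a)=uv$ and $e(b)=uw$ for some vertices $u,v,w$. Add a vertex $z$ on the same side as $u$, and put $e(a\cup i)=zv$ and $e(b\cup i)=zw$. In any relation, among words or among edges, the two new elements have opposite coefficients. So in both settings the relations are generated by the old ones and $(a\cup i)-(b\cup i)-a+b=0$. Both properties persist.

(b)$\Rightarrow$(c). The incidence matrix of a bipartite graph is totally unimodular, and all initial ideals of the toric ideal of a unimodular matrix are squarefree \cite[Chapter 8]{Sturm}.

(c)$\Rightarrow$(d) is immediate.

(d)$\Rightarrow$(a). Suppose a $3$-dimensional subcube $Q$ contains at least seven codewords. Then for some $\varepsilon$, all four words of $Q$ of parity $\varepsilon$ lie in $\C$. Use the order $\prec_\varepsilon$. The antipodal pairs of $Q$ contained in $\C$ form a fiber. Let $p_up_v$ be its standard monomial, where $p_u$ has weight $1$ and $p_v$ has weight $0$. The monomial $p_u^2$ is alone in its fiber, so it is also standard. However, $2u+v$ is the sum of the three neighbors of $u$ in $Q$, which are codewords of weight $0$. So $p_u^2p_v$ is a minimal generator of the initial ideal, contradicting (d).

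By Lemmas \ref{lem:median} and \ref{lem:wheel}, $\C$ is therefore median and pairwise determined, and $G(\C)$ has no triangle. A set of coordinates is \emph{shattered} if every pattern on it occurs. By Pajor's form of the Sauer--Shelah lemma \cite{Pajor}, $\C$ shatters at least $|\C|$ sets. Shattered sets are cliques of $G(\C)$, so $|\C|\le1+n+|E(G(\C))|$.

Fix a well-formed diagram for $\C$. Let $\Gamma$ be the graph on $[n]$ whose edges are the pairs of curves that cross, and suppose it has $e$ edges and $\kappa$ components. Disjoint curves have disjoint or nested interiors, so $G(\C)\subseteq\Gamma$. Two closed curves that cross do so at least twice, so the number $V$ of crossing points is at least $2e$. By Euler's formula the diagram has $1+\kappa+V$ regions, and these have distinct codewords. Hence
\[
1+\kappa+2e\le|\C|\le1+n+e .
\]
So $e\le n-\kappa$, which means that $\Gamma$ is a forest. Then $G(\C)$ is a forest, and Theorem \ref{thm:cjyz} gives (a).
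\end{proof}

Theorem \ref{thm:one} does not extend to all generic codes, since $\hI_{\W_4}$ is the toric ideal of $K_{3,3}$.

\section{Conclusion: Recognizing piercings from the toric ideal}\label{sec:concl}

We collect Theorems \ref{thm:gb}, \ref{thm:class}, \ref{thm:one}, and \ref{thm:false}. Part (1) below strengthens part (4) of \cite[Theorem 5.1]{GOY}, and the case $k=0$ of part (2) recovers part (3) of that theorem.

\begin{thm}[Summary of results]
Let $\C$ be a code on $n$ neurons, and let $k\ge0$.
\begin{enumerate}[\rm(1)]
\item If $\C$ is $k$-inductively pierced, then $I_\C$ and $\hI_\C$ have quadratic Gr\"obner bases with squarefree leading terms.
\item If $\C$ is generic, and in particular if it is well-formed, then $\C$ is $k$-inductively pierced if and only if the following all hold:
\begin{enumerate}[\rm(i)]
\item $\hI_\C$ is generated by transfers;
\item $\hI_\C+\langle p_c\rangle$ is radical for every $c\in\C$;
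\item every fiber of $\hI_\C$ in degree two has at most $2^k$ monomials.
\end{enumerate}
\item If $\C$ is well-formed, then $\C$ is $1$-inductively pierced if and only if the initial ideals of $\hI_\C$ with respect to $\prec_0$ and $\prec_1$ are squarefree.
\item If $n\ge4$, no single term order gives reduced Gr\"obner bases of degree at most two for the toric ideals of all well-formed $1$-inductively pierced codes on $n$ neurons.
\end{enumerate}
\end{thm}

As an example, take a Venn diagram of three circles, and add a small fourth circle that crosses circle $2$ inside circle $1$ and outside circle $3$. The code is
\[
\C=\{\emptyset,1,2,12,3,13,23,123,14,124\}.
\]
The order $1,2,3,4$ is a piercing order, with $\Lambda_3=\{1,2\}$, $\sigma_4=\{1\}$, and $\Lambda_4=\{2\}$. Keeping one transfer for each leading term in Theorem \ref{thm:gb} gives a Gr\"obner basis of $I_\C$ with thirteen elements. Nine are the binomials $p_ap_b-p_{a\cup b}p_{a\cap b}$ for incomparable $a,b\subseteq[3]$, and the other four are
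\[
p_{14}p_2-p_{124},\quad p_{14}p_{12}-p_{124}p_1,\quad p_{14}p_{23}-p_{124}p_3,\quad p_{14}p_{123}-p_{124}p_{13}.
\]
The fiber $\{p_\emptyset p_{123},\,p_1p_{23},\,p_2p_{13},\,p_3p_{12}\}$ has four monomials, and no fiber of degree two is larger. So the ideal records that $\C$ is $2$-inductively pierced but not $1$-inductively pierced.

These criteria are structural, and we make no claim that they are faster to check than the canonical form test of \cite{CJYZ}. It would be interesting to know whether, for $k\ge2$, a bounded number of initial ideals suffices to recognize $k$-inductively pierced codes among well-formed codes.

\end{document}
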